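\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bbox}{\hfill$\Box$}

\title{Multiplayer General-Sum Games with Batched Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a coarse correlated equilibrium of an unknown game with $P$ players and $n$ actions each, from noisy plays ordered in $B$ batches. Explore-Then-Commit needs one batch but tries all $n^P$ action profiles. No-regret dynamics need a number of plays linear in $n$ but are sequential. We show that the trade-off between these extremes is a staircase. For every $1\le d<P$, an $\varepsilon$-equilibrium can be found with $O((Ln)^d/\varepsilon^2)$ plays in $O(L\varepsilon^{-1/(d+1)})$ batches, where $L$ is polynomial in $P$ and $\log(n/\varepsilon)$. The exponent $1/(d+1)$ cannot be improved until the number of plays approaches $n^{d+1}$. As a result, for fixed $P$ and a horizon $n<T<n^P$, the minimax external regret is $T/B^{\lceil\log_nT\rceil}$ up to logarithmic factors, unless $T$ is within a factor $\mathrm{poly}(B)$ of a power of $n$. The polynomial dependence on $P$ is necessary: with enough players, an algorithm needs either $\Omega(\varepsilon^{-2})$ batches or exponentially many plays.
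\end{abstract}

\section{Introduction}
This paper is about learning an equilibrium of an unknown finite game when payoffs are noisy and the learner can revise its plan only a few times. Y\i lmaz and Dimitrakakis \cite{yd} ask whether Explore-Then-Commit (ETC) and phased elimination, the standard bandit methods of this kind, carry over to games. They treat two-player zero-sum games with a pure equilibrium under centralized control, and they leave mixed equilibria and general-sum games open.

These methods run in very few batches, but they begin by trying every action profile. With $P$ players and $n$ actions each, that takes $n^P$ plays, a cost known as the curse of multiagency \cite{vlearning}. No-regret dynamics reach a coarse correlated equilibrium (CCE) with a number of plays linear in $n$, but they update after every play. The general form of the question in \cite{yd} is therefore: \emph{how many batches does it take to escape the curse of multiagency?}

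\paragraph{Contributions.} We show that the price of few batches is paid one factor of $n$ at a time. For a fixed number of players and each $1\le d<P$, up to logarithmic factors,
\begin{itemize}
\item $n^d/\varepsilon^2$ plays and $\varepsilon^{-1/(d+1)}$ batches suffice to find an $\varepsilon$-CCE of any game (Section~\ref{sec:stc});
\item with $B$ batches, every player can be guaranteed external regret $\sqrt{n^dT}+T/B^{d+1}$ (Section~\ref{sec:stcr});
\item with $B\ll\varepsilon^{-1/(d+1)}$ batches, order $(n/B)^{d+1}$ plays are necessary, even without noise (Section~\ref{sec:lower}).
\end{itemize}
Thus, in large games, the exponent of $n$ in the sample complexity with $B<1/\varepsilon$ batches is
\[
\min\Big\{P,\ \Big\lfloor\frac{\log(1/\varepsilon)}{\log B}\Big\rfloor\Big\}.
\]
Corollaries~\ref{cor:regret} and~\ref{cor:samples} give the precise statements. For fixed $d$ our upper bounds are polynomial in $P$, and we prove that a polynomial dependence is unavoidable.

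\section{Related Work}
In multi-armed bandits, $O(\log\log T)$ batches are enough for nearly minimax regret \cite{perchet,gao}. The closest work on games is by Qiao and Wang \cite{qw}. For $n\times n$ zero-sum games they obtain regret $\widetilde O(\sqrt{n^2T})$, measured by exploitability, with $O(\log\log T)$ batches. They note that the known algorithms which avoid the joint action space are fully adaptive. The work on matrix games with bandit feedback in \cite{odonoghue,maiti,ito,zhang} places no limit on adaptivity.

The query complexity of correlated and coarse correlated equilibria is studied in \cite{hn,gr}, where the upper bounds simulate no-regret dynamics. With one batch per iteration, this gives accuracy $\widetilde O(B^{-1/2})$. Given exact expected payoffs, optimistic dynamics reach $\widetilde O(P/B)$ in $B$ iterations \cite{dfg}. For two-player zero-sum games, $B$ exact matrix-vector products give $\widetilde O(B^{-3/2})$ \cite{kos}, which is optimal in that model \cite{ks,wf}. An exact expected payoff may depend on the whole payoff table. We reach $B^{-(d+1)}$ in general-sum games while sampling only a small part of it.

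We use several known ideas. Driving a potential by Lemma~\ref{lem:orth} goes back to \cite{blackwell,hs,hmc}, and doing so with sampled actions to \cite{gk}. Our potential combines an inverse-power term, as in \cite{ab}, with a logarithmic barrier, as in \cite{foster}. The confidence bonus is that of Exp3.P \cite{exp3}. Confining the weights to a multiplicatively stable region is central to \cite{kos}. Drawing samples ahead of time and correcting them later is the principle of speculative sampling \cite{anari}, and our correction is a power-series estimator in the spirit of Bernoulli factories \cite{ko}. The first lower bound uses pointer chasing \cite{nw} along a hidden path, as in \cite{hn}. The second follows the method of \cite{nemirovski} for parallel convex optimization; see \cite{kl} for a similar barrier in boosting.

\section{Preliminaries}

\subsection{Multiplayer Games}
There are $P\ge2$ players with disjoint action sets $S_1,\dots,S_P$, each of size $n\ge2$. A profile is an element $J$ of $S=\prod_pS_p$, and player $p$ has mean payoff $U_p(J)\in[0,1]$. Measures are nonnegative, $|\xi|$ is the total mass of $\xi$, and $e_J$ is the unit mass at $J$. For a measure $\xi$ on $S$ and an action $i\in S_p$, let
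\[
U_p(\xi)=\sum_J\xi(J)U_p(J),\qquad U_p(i,\xi)=\sum_J\xi(J)U_p(i,J_{-p}).
\]

\subsection{Games with Batched Bandit Feedback}
As in \cite{yd}, one learner controls all players. A play of $J$ returns a fresh independent sample from a distribution on $[0,1]^P$ with mean $(U_p(J))_p$. A \emph{$(T,B)$-algorithm} makes at most $T$ plays in at most $B$ batches. It chooses the size and contents of each batch from earlier batches and its own randomness. At the end it outputs a distribution $\hat\xi$ on $S$.

\subsection{Gap Notions}
\begin{definition}
For $i\in S_p$, let $\Delta_i(\xi)=U_p(i,\xi)-U_p(\xi)$. The gap of $\xi$ is $\Delta(\xi)=\max_i\Delta_i(\xi)$, where $i$ ranges over the actions of all players. A distribution with gap at most $\varepsilon$ is an $\varepsilon$-CCE.
\end{definition}
In a two-player zero-sum game, the marginals of an $\varepsilon$-CCE form a $2\varepsilon$-Nash equilibrium. Each $\Delta_i$ is linear, and $|\Delta_i(e_J)|\le1$.

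\begin{lemma}\label{lem:orth}
If $\xi=\bigotimes_px_p$ for measures $x_p$ on $S_p$, then $\sum_{i\in S_p}x_{p,i}\Delta_i(\xi)=0$ for every $p$.
\end{lemma}
\begin{proof}
Both $\sum_ix_{p,i}U_p(i,\xi)$ and $\sum_ix_{p,i}U_p(\xi)$ equal $|x_p|U_p(\xi)$.
\end{proof}

\subsection{Regret Notions}
\begin{definition}
For an algorithm that plays exactly $T$ profiles $J^1,\dots,J^T$, the external regret is
\[
R_T=\max_p\max_{i\in S_p}\ \E\sum_{t=1}^T\big[U_p(i,J^t_{-p})-U_p(J^t)\big].
\]
\end{definition}
As in \cite{yd,ito}, the maximum is outside the expectation. Throughout, $C_0$ is a sufficiently large absolute constant, and
\[
\ell=\lceil C_0P^2\log(nT)\rceil,\qquad L=\ell^{20}.
\]

\section{STC Algorithm}\label{sec:stc}
Speculate-Then-Commit (STC) simulates a long run of no-regret dynamics on data that were ordered in advance. It takes a depth $1\le d<P$ as a parameter.

The run is divided into phases. A phase samples profiles from the current strategies and explores the deviations of up to $d$ players from each. These samples would become useless if some action gained much weight, so we place a steep wall in front of every action. When the regret of an action approaches its wall, the action receives a small amount of extra play. The data cover all interactions among up to $d$ such actions. If the walls carry total mass $1/M$, the neglected interactions have mass about $M^{-(d+1)}$. If they need more mass, the phase ends, and removing the walls lowers a potential by about $1/M$. This can happen only about $M$ times.

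\paragraph{Parameters.} Let $N=(\ell^2n)^d$, and let $M$ be the largest power of two such that
\begin{equation}\label{eq:M}
\ell^8NM^{2d+2}\le T,\qquad 3\ell^5M\le B.
\end{equation}
If no power of two $M\ge\ell$ satisfies \eqref{eq:M}, then $T\le(Ln)^d$ or $B\le L$, and Theorems~\ref{thm:gap} and~\ref{thm:regret} are trivial. So assume $M\ge\ell$, and set
\[
\alpha=M^{-(d+1)},\qquad K=M^{2d+1},\qquad H=\ell^5M,\qquad \delta=\frac1{\ell^2M}.
\]
These are the step size, the maximal number of steps in a phase, the maximal number of phases and the alarm threshold. Each of $\alpha^{-2},K,H,1/\delta$ is at most $T$.

\paragraph{Weights and walls.} STC keeps a measure $X$ on $S$ and, for each action, a slack $g_i>0$ that falls as $\Delta_i(X)$ rises. The slacks are frozen during a phase. For $i\in S_p$ they define
\[
\gamma_p=\min_{j\in S_p}g_j,\qquad q_i=\frac{\gamma_p}{g_i},\qquad Z_p=\sum_{j\in S_p}g_j^{-\ell},
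\]
a weight function and a wall,
\[
f_i(x)=\frac{\ell\,(g_i-x)^{-\ell-1}}{Z_p}+\frac1{n(g_i-x)},\qquad
\psi_i(x)=\exp\Big(\frac{8P\ell^2x}{g_i}-\ell\Big),
\]
and the sampling distribution
\[
\mu_p=\sum_{j\in S_p}f_j(0),\qquad w_i=\frac{f_i(0)}{\mu_p},\qquad w(J)=\prod_pw_{J_p}.
\]
A vector $s$ holds the regret estimated so far in the phase. Player $p$ raises an \emph{alarm} when
\begin{equation}\label{eq:alarm}
\Psi_p:=\sum_{i\in S_p}\psi_i(s_i)\ge\delta\qquad\text{or}\qquad
\zeta_p:=\frac1{Z_p}\sum_{i\in S_p}(g_i-s_i)^{-\ell}\le e^{-2/P}.
\end{equation}

\paragraph{Scans and packets.} Let $D$ be a set of players. A \emph{$D$-scan at $J$} plays each profile $(a,J_{-D})$, for $a\in\prod_{p\in D}S_p$, independently with probability $q(a)=\prod_{p\in D}q_{a_p}$. For a measure $y$ on these profiles, let $\widehat U_p(y)$ be the sum of the observed payoffs of $p$ with weights $y(a,J_{-D})/q(a)$. Then
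\begin{equation}\label{eq:scan}
\E\,\widehat U_p(y)=U_p(y),\qquad 0\le\widehat U_p(y)\le\|y\|_D:=\sum_a\frac{y(a,J_{-D})}{q(a)}.
\end{equation}
To estimate $U_p(i,y)$, we apply this to $y$ with the action of $p$ replaced by $i$. Sums of measures are estimated term by term. A \emph{full scan} consists of one $D$-scan for every $D$ with $|D|\le d$.

The $t$-th \emph{packet} of a phase draws $J_t\sim w$ and makes a full scan at $J_t$, called the main scan. If $t>1$, it also makes $\ell$ auxiliary scans for each player $p$. Each of these draws its own $\tau$ uniformly from $\{1,\dots,t-1\}$ and is a full scan at $(J_{t,p},J_{\tau,-p})$. None of these choices depends on payoffs observed in the phase, so all packets of a phase fit in one batch.

\paragraph{Steps.} Step $t$ uses packet $t$ as follows.
\begin{enumerate}
\item For each $p$, let $j=J_{t,p}$. The $h$-th auxiliary scan of $p$, with index $\tau$, gives $\hat r_h=\alpha(t-1)\widehat U_p(j,y_{\tau,p})$, where $y_{\tau,p}$ is the measure \eqref{eq:xi} from step $\tau$. For $t=1$, put $\hat r_h=0$. Set
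\begin{equation}\label{eq:chi}
\chi_p=\frac1{f_j(0)}\sum_{h=0}^{\ell}\frac{f_j^{(h)}(s_j)}{h!}\,\hat r_1\cdots\hat r_h .
\end{equation}
\item Let $o_p$ be the measure on $S_p$ with masses $o_i=\psi_i'(s_i)/\mu_p$, and define
\begin{equation}\label{eq:xi}
\xi_t^D=\bigotimes_{p\in D}o_p\otimes\bigotimes_{p\notin D}\chi_pe_{J_{t,p}},\qquad
\xi_t=\sum_{|D|\le d}\xi_t^D,\qquad
y_{t,p}=\sum_{|D|=d,\ p\notin D}\xi_t^D .
\end{equation}
\item Add $\alpha\xi_t$ to $X$, and add $\alpha y_{t,p}$ to a measure $Y_p$. Using the main scan, update every $i\in S_p$ by
\begin{equation}\label{eq:update}
s_i\leftarrow s_i+\alpha\big[\widehat U_p(i,\xi_t-y_{t,p})-\widehat U_p(\xi_t)\big]+18\alpha^2/q_i .
\end{equation}
\end{enumerate}
The term $U_p(i,\xi_t^D)$ needs a $(D\cup\{p\})$-scan, so $y_{t,p}$ is exactly the part that the main scan cannot evaluate. The deferred regret $r_i=U_p(i,Y_p)$ is therefore unknown during the phase. Still, the dynamics must respond to it. This is the role of \eqref{eq:chi}, which estimates $f_j(s_j+r_j)/f_j(0)$ for the one action $j$ that was sampled.

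\paragraph{Settlement.} A second batch closes the phase. For each $p$ it draws $H$ independent profiles $I_1,\dots,I_H$ from $Y_p/|Y_p|$ and makes a $\{p\}$-scan at each. For $i\in S_p$ it computes
\begin{equation}\label{eq:settle}
\rho_i=\sum_{h=1}^H\Big[\frac{|Y_p|}{H}\,\widehat U_p(i,e_{I_h})+\frac{18}{H^2q_i}\Big].
\end{equation}

\begin{algorithm}[ht]
\caption{STC}\label{alg:stc}
\begin{algorithmic}[1]
\State \textbf{Input:} $P,n,d,T,B$
\State \textbf{Initialize:} $X=0$, $g_i=2\ell^3$ for all $i$, level $\lambda=1$
\While{fewer than $\alpha^{-2}$ steps and fewer than $H$ phases are done, and $\min_ig_i\ge\ell^3$}
\State If $\lambda<K$, draw a geometric clock $G\ge1$ with mean $\lambda$; otherwise set $G=\infty$
\State Order packets $1,\dots,\min\{G,K\}$ \Comment{First batch}
\State Set $s=0$ and $Y_p=0$ for all $p$
\State Take steps until there is an alarm, the packets run out, or $\alpha^{-2}$ steps are done in total
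\State Compute \eqref{eq:settle} and set $g\leftarrow g-s-\rho$ \Comment{Second batch}
\State If the phase took $G$ steps and had no alarm, set $\lambda\leftarrow2\lambda$; otherwise set $\lambda\leftarrow1$
\EndWhile
\State \textbf{Output:} $\hat\xi=X/|X|$
\end{algorithmic}
\end{algorithm}

The clock and the level are needed only for the regret bound in Section~\ref{sec:stcr}.

\begin{theorem}\label{thm:gap}
For every $1\le d<P$, STC is a $(T,B)$-algorithm. In every game, with probability at least $1-1/T$,
\[
\Delta(\hat\xi)\le\sqrt{\frac{(Ln)^d}{T}}+\Big(\frac LB\Big)^{d+1}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Each player has a potential whose gradient consists of its weights and its wall forces. The mean of $\xi_t$ is within $O(\alpha)$ of the product of these normalized gradients. By Lemma~\ref{lem:orth}, a step then raises the potential by only $O(\alpha^2)$ in expectation, while an alarm lowers it by $\delta$. The potential has a small range, which bounds both the regret of $X$ and the number of alarms. (See Appendix~\ref{app:gap}.)
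\end{proof}

With $d=1$, the number of plays is linear in $n$ and the error decays as $B^{-2}$. Each further factor of $Ln$ in the budget buys one more power of $B$.

\section{STC-R Algorithm}\label{sec:stcr}
The scans of STC may be costly to play, and committing to $\hat\xi$ afterwards does not undo that cost. STC with repayment (STC-R) uses its last batch to complete the exploratory plays into a multiple of $X$, in expectation. It does so with a measure $C$ that is computed from the run and defined in \eqref{eq:C}.

\begin{algorithm}[ht]
\caption{STC-R}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:stc}, and let $T'$ be the number of plays left
\State Compute the measure $C$ in \eqref{eq:C}
\State Play $T'$ independent profiles from $\big(C+(T'-|C|)\hat\xi\big)/T'$ \Comment{Commit batch}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For every $1\le d<P$, STC-R uses at most $B$ batches, and in every game
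\[
R_T\le\sqrt{(Ln)^dT}+T\Big(\frac LB\Big)^{d+1}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
A phase orders more than one packet only if the previous phase was stopped by its clock. Its sampling distribution is then dominated by the simulated play at a random step. Hence the expected exploration is dominated by a multiple of $\E X$, and $C$ supplies the difference. (See Appendix~\ref{app:regret}.)
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We say that $\varepsilon$ is \emph{unavoidable} for $(T,B)$ if two statements hold. First, every $(T,B)$-algorithm has $\Delta(\hat\xi)\ge\varepsilon$ with probability at least $3/4$ in some game. Second, every $(T,B)$-algorithm that makes $T$ plays has $R_T\ge\varepsilon T$ in some game.

\begin{theorem}\label{thm:lower}
Let $2\le k\le P$, $m=B+1$ and $n\ge64m$. Then
\[
\varepsilon=\frac1{8k\,m^k}\min\Bigg\{1,\sqrt{\frac{(n/(16m))^k}{T}}\Bigg\}
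\]
is unavoidable for $(T,B)$, already in constant-sum games with Bernoulli observations. If $T\le(n/(16m))^k$, it is also unavoidable with exact observations.
\end{theorem}

\begin{proof}[Proof Sketch]
We hide a sequence of actions, owned by $k$ players in rotation. A payment occurs when $k$ consecutive hidden actions are played together. A batch of far fewer than $n^k$ plays uncovers at most $k-1$ new ones. A telescoping identity shows that any distribution with gap well below $m^{-k}$ must use the end of the sequence. (See Appendix~\ref{app:lower}.)
\end{proof}

Taking $k=d+1$ matches Theorems~\ref{thm:gap} and~\ref{thm:regret}.

\begin{corollary}\label{cor:regret}
Fix $2\le k\le P$, and suppose that $n^{k-1}B^{2k}\le T\le\big(n/(16(B+1))\big)^k$. Then the minimax external regret with $B$ batches is $T/B^k$, up to factors polylogarithmic in $n$.
\end{corollary}
\begin{proof}
The left inequality gives $\sqrt{n^{k-1}T}\le T/B^k$, so Theorem~\ref{thm:regret} with $d=k-1$ gives the upper bound. The two inequalities together force $n\ge64(B+1)$, so Theorem~\ref{thm:lower} gives the lower bound.
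\end{proof}

\begin{corollary}\label{cor:samples}
Fix $P$ and a non-integer $x>1$. Let $n\to\infty$ with $(\log n)^{\omega(1)}\le1/\varepsilon\le n^{o(1)}$, and let $B=\lceil\varepsilon^{-1/x}\rceil$. The least number of plays with which a $B$-batch algorithm finds an $\varepsilon$-CCE of every game with probability $2/3$ is
\[
n^{\min\{P,\lfloor x\rfloor\}+o(1)}.
\]
\end{corollary}
\begin{proof}
Let $k=\min\{P,\lfloor x\rfloor\}$. If $k=P$, the upper bound follows by estimating every payoff in one batch. Otherwise $k+1>x$, so $(L/B)^{k+1}=o(\varepsilon)$, and Theorem~\ref{thm:gap} applies with $d=k$. For the lower bound, $k<x$ gives $\varepsilon=o(B^{-k})$. If $k\ge2$, Theorem~\ref{thm:lower} then forces $T>(n/(16(B+1)))^k$. If $k=1$, already finding a single rewarding action of one player takes $\Omega(n)$ plays.
\end{proof}

Our last result shows that the faster rates are lost when there are many players.

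\begin{theorem}\label{thm:many}
Let $n=2$, $m=B+1$, $P\ge C_0m^2$ and $T\le e^{P/(1024m)}$. Then $\varepsilon=1/(32\sqrt m)$ is unavoidable for $(T,B)$, even with exact observations.
\end{theorem}

\begin{proof}[Proof Sketch]
Payoffs reward agreement with a hidden sign vector. As soon as a profile agrees with it noticeably, the next hidden vector takes over. Each batch reveals only one vector, while deviating to the coordinatewise majority gains order $m^{-1/2}$ against all of them. (See Appendix~\ref{app:many}.)
\end{proof}

In this regime, no-regret dynamics with one batch per iteration already have the optimal rate in $B$. Taking $d=1$, $B$ of order $\sqrt P$ and $T$ a large polynomial in $P$ shows that the factor $L$ in Theorem~\ref{thm:gap} must grow polynomially with $P$.

\section{Discussion}
For a single player, a very small number of batches costs almost nothing. In games the cost is large, and it comes in steps. Accuracy $B^{-(d+1)}$ is attainable by exploring joint deviations of $d$ players, and any substantially better accuracy costs about as much as exploring joint deviations of $d+1$ players. In particular, the $n^P$ cost of ETC is essentially unavoidable once $\varepsilon\ll B^{-P}$.

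Some questions remain open. Our bounds do not match when $T$ is within a factor $\mathrm{poly}(B)$ of a power of $n$, or when $T>n^P$. For the same reason, they fix the exponent of $n$ in the sample complexity but not that of $1/\varepsilon$. We have not optimized the polynomial $L$, and our batch sizes are chosen adaptively. It would also be interesting to find the corresponding trade-offs for correlated equilibria and for Markov games.

\newpage
\appendix

\section{Useful Properties}
We use the Azuma--Hoeffding inequality, the chain rule for relative entropy, and the following standard facts; see \cite{ls}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}[label=(\alph*)]
\item A nonnegative supermartingale that starts at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\item If $|W|\le c$, then $\E e^W\le\exp(\E W+c^2/2)$.
\item If $W\ge-1$, then $\E\exp(\E W-W-\E W^2)\le1$.
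\item For every event $E$, $\mathbb P(E)\le2\mathbb Q(E)+2\KL(\mathbb Q\|\mathbb P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are Ville's inequality and Hoeffding's lemma. Part (c) follows from $e^{-x}\le1-x+x^2$ for $x\ge-1$. Part (d) follows from
$(\sqrt{\mathbb P(E)}-\sqrt{\mathbb Q(E)})^2\le\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\KL(\mathbb Q\|\mathbb P)$.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
We reveal the randomness in the order in which it is used. Imagine that each phase has $K$ packets, that packet $t$ is opened at step $t$, and that the clock rings after each step with probability $1/\lambda$ if $\lambda<K$. Unopened packets never affect the state of STC, so this leaves the law of the state unchanged. Write $\E_t$ for the expectation given everything revealed before step $t$.

\subsection{Bounds within a phase}
Every phase starts with $\gamma_p\ge\ell^3$, so
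\begin{equation}\label{eq:q}
1\le1/q_i\le g_i/\ell^3 .
\end{equation}
Call $x$ \emph{safe} for $i$ if $x\le g_i/(4P\ell)$. All derivatives of $f_i$ are positive on $(-\infty,g_i)$. On the safe range,
\begin{equation}\label{eq:safe}
(\log f_i)'(x)\le\frac{\ell+1}{g_i-x}\le\frac{2\ell}{g_i},\qquad f_i(x)\le e^{1/P}f_i(0).
\end{equation}
The first bound also holds for $(g_i-x)^{-\ell}$ in place of $f_i$.

Since $\sum_{i\in S_p}g_if_i(0)=\ell+1$, we have
\begin{equation}\label{eq:muup}
\mu_p\le(\ell+1)/\gamma_p\le(\ell+1)Z_p^{1/\ell}.
\end{equation}
The power mean inequality, applied to the numbers $(g_i-s_i)^{-\ell}$, gives
\begin{equation}\label{eq:mulow}
\sum_{i\in S_p}f_i(s_i)\ge\ell\,n^{-1/\ell}Z_p^{1/\ell}\zeta_p^{1+1/\ell}\ge e^{-1/P}(\ell+1)Z_p^{1/\ell}\zeta_p^{1+1/\ell}.
\end{equation}
At $s=0$ this yields $\mu_p\gamma_p\ge(\ell+1)/2$. Using also $f_i(0)\ge1/(ng_i)$, we get
\begin{equation}\label{eq:wq}
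\mu_p\le\frac2{\ell^2},\qquad\sum_{i\in S_p}\frac{w_i}{q_i}=\frac{\ell+1}{\mu_p\gamma_p}\le2,\qquad q_i\le2\ell n\,w_i .
\end{equation}

During the steps, let $r_i=U_p(i,Y_p)$. For the analysis, we divide the settlement of player $p$ into $H$ updates. The $h$-th update subtracts $U_p(i,Y_p)/H$ from $r_i$ and adds the $h$-th term of \eqref{eq:settle}, so that $r=\rho$ at the end. We call a step an \emph{update of size} $\beta=\alpha$, and a settlement update an \emph{update of size} $\beta=1/H$.

\begin{lemma}\label{lem:bounds}
The following hold surely.
\begin{enumerate}[label=(\alph*)]
\item At every step, $\sum_p\sum_{i\in S_p}o_i/q_i\le1/M$.
\item At every step, $f_j(s_j)/f_j(0)\le\chi_p\le e^{1/P}$, where $j=J_{t,p}$.
\item At every step, $|\xi_t|\le\sum_{|D|\le d}\|\xi_t^D\|_D\le3$ and $|Y_p|\le3$. Moreover, $\widehat U_p(\xi_t)\le3$ and $\widehat U_p(i,\xi_t-y_{t,p})\le3/q_i$.
\item An update of size $\beta$ changes $s_i$ and $r_i$ by at most $7\beta/q_i$ in total, and $0\le\rho_i\le4/q_i$. The numbers $s_i+r_i$ and $s_i+6$ are always safe.
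\end{enumerate}
\end{lemma}
\begin{proof}
There is no alarm when a step begins. For the first step this holds because $ne^{-\ell}<\delta$ and $\zeta_p=1$. Hence
\[
\sum_{i\in S_p}\frac{o_i}{q_i}=\frac{8P\ell^2\Psi_p}{\mu_p\gamma_p}\le16P\ell\delta\le\frac1{PM},
\]
which proves (a). Also $\psi_i(s_i)\le1$, so $s_i\le g_i/(8P\ell)$ when a step begins.

We prove (b) by induction on $t$. At any step where (b) holds, (a) implies
\begin{equation}\label{eq:layers}
\sum_{|D|=h}\|\xi_t^D\|_D\le eM^{-h}\qquad\text{for all }h\ge0 .
\end{equation}
If this holds at all earlier steps, then \eqref{eq:scan} gives $0\le\hat r_h\le\alpha KeM^{-d}=e<3$. The Taylor coefficients of $f_j$ are positive, so $f_j(s_j)\le f_j(0)\chi_p\le f_j(s_j+3)$. Since $s_j+3$ is safe, (b) follows from \eqref{eq:safe}.

Part (c) follows from \eqref{eq:layers} and \eqref{eq:scan}. For its last claim, replacing the action of $p$ by $i$ turns $\xi_t^D$ into a measure whose $(D\cup\{p\})$-norm is at most $\|\xi_t^D\|_D/q_i$.

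The bounds on the updates and on $\rho_i$ follow from (c), \eqref{eq:update} and \eqref{eq:settle}. They give $r_i\le7/q_i$ at all times. By \eqref{eq:q}, both $s_i+r_i$ and $s_i+6$ are at most $g_i/(8P\ell)+8g_i/\ell^3$, which is safe.
\end{proof}
In particular, the slacks remain positive.

Define measures $u_p$ and $v_p$ on $S_p$ by
\[
u_i=f_i(s_i+r_i)/\mu_p,\qquad v_i=f_i(s_i)/\mu_p,
\]
and let $v^t=\bigotimes_pv_p$ at the start of step $t$. The learner knows $v$ but not $u$. By \eqref{eq:safe} and \eqref{eq:wq}, we always have $\sum_{i\in S_p}u_i/q_i\le4$. At the start of a step, therefore,
\begin{equation}\label{eq:five}
\sum_{i\in S_p}(u_i+o_i)/q_i\le5 .
\end{equation}

\begin{lemma}\label{lem:mean}
At every step, $\big\|\E_t\xi_t-\bigotimes_p(u_p+o_p)\big\|_1\le4\alpha$ and $\E_t|\xi_t|\ge e^{-5}$.
\end{lemma}
\begin{proof}
Given the past and $J_{t,p}=j$, the estimates $\hat r_1,\dots,\hat r_\ell$ are independent with mean $r_j\le3$. So the conditional mean of $f_j(0)\chi_p$ is the Taylor polynomial of degree $\ell$ of $f_j$ at $s_j$, evaluated at $s_j+r_j$. The remainder is nonnegative and at most $2^{-\ell}f_j(s_j+6)\le2^{1-\ell}f_j(0)$. Thus $\tilde u_p:=\E_t[\chi_pe_{J_{t,p}}]$ satisfies
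\[
v_p\le\tilde u_p\le u_p,\qquad\|\tilde u_p-u_p\|_1\le2^{1-\ell}.
\]
The auxiliary scans of $p$ involve $J_t$ only through $J_{t,p}$. Hence the pairs $(\chi_p,J_{t,p})$ are conditionally independent across players. It follows that $\E_t\xi_t$ is the sum of those terms in the expansion of $\bigotimes_p(\tilde u_p+o_p)$ that have at most $d$ factors $o_p$. By Lemma~\ref{lem:bounds}(a), the other terms have mass at most $e\sum_{h>d}M^{-h}\le3\alpha$. Since $|u_p+o_p|\le e^{2/P}$, replacing every $\tilde u_p$ by $u_p$ changes the product by at most $e^2P2^{1-\ell}\le\alpha$. This proves the first claim.

As there is no alarm, \eqref{eq:muup} and \eqref{eq:mulow} give $|v_p|\ge e^{-5/P}$. Hence $\E_t|\xi_t|\ge|v^t|\ge e^{-5}$.
\end{proof}

\subsection{The slacks control the regret}
\begin{lemma}\label{lem:slack}
For each action $i$, with probability at least $1-e^{-\ell}$, we have $\Delta_i(X)\le2\ell^3-g_i+\ell$ after every phase.
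\end{lemma}
\begin{proof}
Let $i\in S_p$. After a phase, $2\ell^3-g_i$ is the sum of all increments \eqref{eq:update} and all terms of \eqref{eq:settle} so far. Each of these has the form $W+18\beta^2/q_i$. Condition on everything revealed before the scan that determines $W$. For a step, this includes $J_t$ and the auxiliary scans, and hence $\xi_t$.

By Lemma~\ref{lem:bounds}(c), $W/\beta$ is the difference of a variable in $[0,3/q_i]$ with mean at most $3$ and a variable in $[0,3]$. So $W\ge-1$ and $\E W^2\le18\beta^2/q_i$. The conditional mean of $W$ is $\alpha[\Delta_i(\xi_t)-U_p(i,y_{t,p})]$ for a step, and $U_p(i,Y_p)/H$ for a settlement update. Over complete phases these means add up to $\Delta_i(X)$. Now apply Lemma~\ref{lem:tools}(c) and (a).
\end{proof}

\subsection{The potential}
Let $g^0$ be the initial slack vector, and define
\[
\Phi_p(g)=\log\sum_{i\in S_p}g_i^{-\ell}-\frac1n\sum_{i\in S_p}\log g_i .
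\]

\begin{lemma}\label{lem:potential}
For each $p$, with probability at least $1-e^{-\ell}$, we have $\Phi_p(g)\le\Phi_p(g^0)+3-\delta a_p$ after every phase. Here $a_p$ counts the phases so far that ended with an alarm of $p$.
\end{lemma}
\begin{proof}
Within a phase, consider
\[
\Gamma=\log Z_p-1+\sum_{i\in S_p}\Big[\frac{(g_i-s_i-r_i)^{-\ell}}{Z_p}-\frac1n\log(g_i-s_i-r_i)+\psi_i(s_i)\Big].
\]
Its partial derivatives are $\partial\Gamma/\partial s_i=\mu_p(u_i+o_i)$ and $\partial\Gamma/\partial r_i=\mu_pu_i$.

\emph{Phase boundaries.} At the start of the phase, $\Gamma=\Phi_p(g)+ne^{-\ell}$. At its end, let $g'=g-s-\rho$, let $Z_p'$ be the new value of $Z_p$, and put $z=Z_p'/Z_p$. Then
\[
\Gamma=\Phi_p(g')+(z-1-\log z)+\Psi_p\ge\Phi_p(g').
\]
If $p$ raised an alarm, the excess over $\Phi_p(g')$ is at least $\delta$. This is clear if $\Psi_p\ge\delta$. If $\zeta_p\le e^{-2/P}$, then $\rho_i\le4g_i/\ell^3$ and \eqref{eq:safe} give $z\le\zeta_pe^{8/\ell^2}\le e^{-1/P}$. In that case $z-1-\log z\ge1/(4P^2)\ge\delta$.

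\emph{One update.} Consider an update of size $\beta$, and let $x_i$ be the change in $s_i+r_i$. The logarithmic derivatives of $f_i$ and $\psi_i'$ are at most $8P\ell^2/g_i$, and their arguments move by at most $7\beta g_i/\ell^3$. So both functions stay within a factor $1\pm\beta$ of their values before the update.

In a step, $r_i$ does not decrease. Lemma~\ref{lem:bounds}(d) and \eqref{eq:five} then show that $\Gamma$ increases by at most
\[
W=\mu_p\sum_{i\in S_p}(u_i+o_i)x_i+35\mu_p\beta^2 .
\]
Here $\E_tx_i=\alpha\Delta_i(\E_t\xi_t)+18\alpha^2/q_i$. By Lemma~\ref{lem:orth}, Lemma~\ref{lem:mean} and \eqref{eq:five},
\[
\sum_{i\in S_p}(u_i+o_i)\Delta_i(\E_t\xi_t)\le20\alpha ,
\]
so $\E_tW\le145\mu_p\beta^2$.

In a settlement update, $s$ is fixed and $x_i$ has conditional mean $18\beta^2/q_i$. The same two bounds hold, with $o_i$ omitted from the definition of $W$.

In both cases $|W|\le70\mu_p\beta$. By \eqref{eq:wq}, we have $|\ell W|\le\beta$, and $\ell W$ has conditional mean at most $\beta^2$.

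\emph{Summation.} By Lemma~\ref{lem:tools}(b), $\exp\sum(\ell W-\frac32\beta^2)$ is a supermartingale along the updates of player $p$. There are at most $\alpha^{-2}$ steps and $H^2$ settlement updates, so $\sum\beta^2\le2$. With probability at least $1-e^{-\ell}$, all partial sums of $W$ are therefore at most $(\ell+3)/\ell\le2$. The starts of the phases add at most $Hne^{-\ell}\le1$.
\end{proof}

\subsection{Conclusion}
Since $\alpha^{-2}\ge\ell^4$ and $|\xi_t|\le3$, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:mass}
\sum_t\big(|\xi_t|-\E_t|\xi_t|\big)\ge-\tfrac12e^{-5}\alpha^{-2}
\end{equation}
with probability at least $1-e^{-\ell}$, where the sum is over all steps of the run. Assume \eqref{eq:mass} and the events of Lemmas~\ref{lem:slack} and~\ref{lem:potential}. This fails with probability at most $(nP+P+1)e^{-\ell}\le1/T$.

After any phase, Lemma~\ref{lem:slack} gives $g_i\le3\ell^3+|X|\le3\ell^3+3/\alpha$, so $\log g_i\le\ell/10$. Hence $\Phi_p(g)\ge-\ell\log\gamma_p-\ell/10$, where $\gamma_p$ refers to the new slacks. On the other hand, $\Phi_p(g^0)\le\log n-\ell\log(2\ell^3)$. Lemma~\ref{lem:potential} now yields
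\[
\ell\log\frac{2\ell^3}{\gamma_p}+\delta a_p\le\frac\ell2 .
\]
This has two consequences. First, $\gamma_p\ge\ell^3$, so STC never stops because of a small slack. Second, $\delta a_p\le\ell/2+\ell^2/10\le\ell^2$, so $a_p\le\ell^4M$.

Before the last phase, the level is reset only after an alarm or after a phase of $K$ steps. There are at most $\alpha^{-2}/K=M$ phases of the second kind. The number of phases is therefore at most
\[
(P\ell^4M+M+1)(\log_2K+1)<H .
\]
So all $\alpha^{-2}$ steps are taken. Lemma~\ref{lem:mean} and \eqref{eq:mass} give $|X|\ge e^{-5}/(2\alpha)$, and Lemma~\ref{lem:slack} gives
\begin{equation}\label{eq:result}
\Delta(X)\le3\ell^3,\qquad\Delta(\hat\xi)\le\ell^4\alpha .
\end{equation}
Because $2M$ violates \eqref{eq:M}, either $\alpha\le2^{d+1}\ell^4\sqrt{N/T}$ or $\alpha\le(6\ell^5/B)^{d+1}$. In both cases,
\begin{equation}\label{eq:tune}
\ell^4\alpha\le\frac12\sqrt{\frac{(Ln)^d}T}+\Big(\frac LB\Big)^{d+1}.
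\end{equation}

It remains to count batches and plays; these counts hold surely. STC uses at most $2H\le B-1$ batches. We have
\begin{equation}\label{eq:N}
\sum_{|D|\le d}(2\ell n)^{|D|}\le2(2P\ell n)^d\le N ,
\end{equation}
so a full scan has at most $N$ plays. A packet has at most $1+P\ell\le\ell^2$ full scans. All settlements together have at most $H^2Pn\le\ell^9NM^2$ plays. By \eqref{eq:M}, the total is at most
\begin{equation}\label{eq:plays}
HK\ell^2N+\ell^9NM^2\le2\ell^7N\alpha^{-2}\le T/2 .
\end{equation}
\bbox

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
\begin{lemma}\label{lem:anchor}
If a phase ends with step $t$ and without an alarm, the next sampling distribution satisfies $w'\le e^5v^t$.
\end{lemma}
\begin{proof}
Let $s$ and $s^+$ be the values before and after step $t$. Write $Z_p'$, $\mu_p'$ and $f_i^{\rm new}$ for the quantities of the next phase. Since $\rho\ge0$ and there is no alarm, $Z_p'\ge e^{-2/P}Z_p$. Also $s_i^++\rho_i-s_i\le5g_i/\ell^3$. By \eqref{eq:safe},
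\[
f_i^{\rm new}(0)\le e^{2/P}f_i(s_i^++\rho_i)\le e^{3/P}f_i(s_i).
\]
By \eqref{eq:mulow} and \eqref{eq:muup}, $\mu_p'\ge e^{-1/P}(\ell+1)(Z_p')^{1/\ell}\ge e^{-2/P}\mu_p$. So $w_i'\le e^{5/P}v_i$. Taking the product over players gives the claim.
\end{proof}

We identify a set of plays with its counting measure on $S$. Let $Q_1$ count the plays in all packets, opened or not, of phases with level at least $2$. Let $Q_0$ count the other plays of STC. A phase of level $1$ orders one packet, so
\[
|Q_0|\le H\ell^2N+\ell^9NM^2\le2\ell^9N/\alpha .
\]

Given the state at the start of a phase, every full scan is centered at a profile with law $w$. By \eqref{eq:wq}, the expected counting measure of a $D$-scan is at most $(2\ell n)^{|D|}w$. By \eqref{eq:N}, that of a packet is at most $\ell^2Nw$.

Let $\bar Q$ be the sum, over the phases with level at least $2$, of the expected counting measure of their packets given the state at the start of the phase. These conditional expectations do not involve the unknown payoffs, so the learner can compute $\bar Q$. Moreover $\E\bar Q=\E Q_1$.

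From now on, $t$ ranges over all steps of the run. For a step in a phase of level $\lambda<K$, let $\theta_t=\lambda$ if the clock rings after this step, and $\theta_t=0$ otherwise. At level $K$, let $\theta_t=1$. In all cases $\E_t\theta_t=1$.

A phase of level $2\lambda$ orders at most $2\lambda$ packets in expectation. It directly follows a step $t$ with $\theta_t=\lambda$ and no alarm. With $\kappa=2e^5\ell^2N$, Lemma~\ref{lem:anchor} therefore gives
\[
\bar Q\le\kappa\sum_t\theta_tv^t\qquad\text{surely}.
\]
Next, let $\hat v^t=\frac{v^t(J_t)}{w(J_t)}\,e_{J_t}$. Then $\E_t\hat v^t=v^t$, and Lemma~\ref{lem:bounds}(b) gives $\hat v^t\le\xi_t^{\emptyset}\le\xi_t$. We define
\begin{equation}\label{eq:C}
C=\Big(\kappa\sum_t\theta_tv^t-\bar Q\Big)+\kappa\sum_t(\xi_t-\hat v^t).
\end{equation}
Both parts are nonnegative and known to the learner. Since $\E_t[\theta_tv^t]=\E_t\hat v^t$,
\begin{equation}\label{eq:repay}
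\E[Q_1+C]=\kappa\,\E\sum_t\xi_t=\frac\kappa\alpha\,\E X .
\end{equation}

In each phase $\sum\theta_t\le K$, and $|v^t|\le e$. Hence $|C|\le\kappa(eHK+3\alpha^{-2})\le T/2$ by \eqref{eq:M}. By \eqref{eq:plays} we have $|C|\le T'$, so the commit batch is well defined. The number of batches is at most $2H+1\le B$.

The expected counting measure of all $T$ plays is $\E[Q_0+Q_1+C+(T'-|C|)\hat\xi]$. The bounds \eqref{eq:result} fail with probability at most $1/T$, and $|X|\le3/\alpha$ surely. So $\E\Delta_i(X)\le4\ell^3$ for every action $i$. By linearity and \eqref{eq:repay},
\[
R_T\le\frac{2\ell^9N}\alpha+\frac{4\ell^3\kappa}\alpha+T\ell^4\alpha+1\le\frac{3\ell^9N}\alpha+T\ell^4\alpha .
\]
By \eqref{eq:M}, the first term on the right is at most $3\ell^5\sqrt{NT}\le\frac12\sqrt{(Ln)^dT}$. The second is bounded by \eqref{eq:tune}.
\bbox

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
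If an algorithm outputs its empirical distribution of play as $\hat\xi$, then $R_T=T\Delta(\E\hat\xi)$. So, here and in Appendix~\ref{app:many}, it is enough to bound $\Delta(\hat\xi)$ and $\Delta(\E\hat\xi)$ from below for an arbitrary output rule.

\paragraph{The game.} Let $d=k-1$ and $\sigma^2=\min\{1,(n/(16m))^k/T\}$. For an integer $t$, let $\pi(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. Choose hidden actions $h_t\in S_{\pi(t)}$ for $t=1,\dots,km$. The $m$ hidden actions of each player are drawn uniformly without replacement, independently across players.

Let $I_{a,b}(J)$ indicate that $J$ contains $h_t$ for all $\max\{a,1\}\le t\le b$; an empty condition counts as true. For each $t\le km$, player $\pi(t+1)$ pays player $\pi(t)$ the amount
\[
c_t\,I_{t-d,t}(J),\qquad\text{where }c_t=m^{-\max\{k-t,0\}}.
\]
Let $V_p(J)$ be the net receipt of player $p$. Payment $t$ occurs only if $J$ contains $h_t$, so each player receives at most one payment and makes at most one. Thus $|V_p|\le1$ and $\sum_pV_p=0$. Set $U_p=\frac12+\frac\sigma4V_p$, with independent Bernoulli observations for the players.

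\paragraph{A telescoping identity.} Let $z_p$ be uniform on the hidden actions of $p$, and define
\[
F(J)=\sum_{p\le k}\big[V_p(z_p,J_{-p})-V_p(J)\big]=\sum_{p\le k}V_p(z_p,J_{-p}).
\]
The receiver of payment $t$ contributes $c_tI_{t-d,t-1}/m$ to the last sum. We claim that the payer contributes $-c_{t+1}I_{t+1-d,t}/m$.
\begin{itemize}
\item If $t\ge k$, the payer owns $h_{t-d}$, and $c_t=c_{t+1}=1$.
\item If $t<k$, the payer owns none of $h_1,\dots,h_t$. Also $I_{t-d,t}=I_{t+1-d,t}$ and $c_t=c_{t+1}/m$.
\end{itemize}
So the claim holds in both cases, and the sum over $t$ telescopes. With $I^*=I_{km-d+1,km}$, we get $F=m^{-k}-I^*/m$. Every distribution $\xi$ therefore satisfies
\begin{equation}\label{eq:cert}
\Delta(\xi)\ge\frac\sigma{4k}\sum_J\xi(J)F(J)=\frac\sigma{4km}\big(m^{-d}-\xi(I^*=1)\big).
\end{equation}

\paragraph{The end of the sequence stays hidden.} Let $\mathbb P$ be the joint law of the hidden actions, the run, and a final draw $J\sim\hat\xi$. Let $\mathbb Q$ be the same law, except that batch $b$ is answered using only the payments $t\le bd$.

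Under $\mathbb Q$, the size and the profiles of batch $b$ depend on the hidden actions only through $h_1,\dots,h_{(b-1)d}$. An omitted payment has $t>bd$, so it involves $k$ hidden actions with indices above $(b-1)d$. They belong to different players. Given the earlier hidden actions, they are independent, and each is uniform on at least $n/2$ actions. Let $A$ be the number of pairs of a play and an omitted payment that this play would trigger. Then
\[
\E_{\mathbb Q}A\le T\,km\,(2/n)^k .
\]
In the same way, $I^*$ involves $d$ hidden actions with indices above $Bd$, so
\[
\mathbb Q(I^*(J)=1)\le(2/n)^d\le m^{-d}/32 .
\]

Each pair counted by $A$ affects the means of two players, and no mean changes by more than $\sigma/4$. All means lie in $[\frac14,\frac34]$, where the Bernoulli divergence is at most $\frac{16}3$ times the squared difference. By the chain rule,
\[
\KL(\mathbb Q\|\mathbb P)\le\sigma^2\,\E_{\mathbb Q}A\le k\,8^{-k}m^{-d}\le m^{-d}/32 .
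\]
Lemma~\ref{lem:tools}(d) now gives
\begin{equation}\label{eq:guess}
\E_{\mathbb P}\,\hat\xi(I^*=1)\le m^{-d}/8 .
\end{equation}
With exact observations and $\sigma=1$, the two experiments can be coupled to agree unless $A\ge1$. So \eqref{eq:guess} holds in that case too.

By Markov's inequality, $\hat\xi(I^*=1)\le m^{-d}/2$ with probability at least $3/4$. On this event, \eqref{eq:cert} gives $\Delta(\hat\xi)\ge\sigma/(8km^k)=\varepsilon$. Applying \eqref{eq:cert} to the mean of $\hat\xi$ in each game, and using \eqref{eq:guess}, shows that $\Delta(\E\hat\xi)$ is at least $\varepsilon$ on average over games. Each of the two statements therefore holds for some fixed game.
\bbox

\section{Proof of Theorem \ref{thm:many}}\label{app:many}
\paragraph{The game.} Identify profiles with $\{-1,1\}^P$, and let $\theta=1/(16\sqrt m)$. Draw independent uniform vectors $\eta_1,\dots,\eta_m\in\{-1,1\}^P$, and put $c_t(J)=\langle J,\eta_t\rangle/P$. Define $b_0=1$ and
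\[
b_t(J)=\min\big\{b_{t-1}(J),\ \max\{0,\,c_t(J)/\theta-1\}\big\},\qquad \lambda_t=b_{t-1}-b_t\ge0 .
\]
Let $V_p(J)=J_p\sum_{t\le m}\lambda_t(J)\eta_{t,p}\in[-1,1]$ and $U_p=(1+V_p)/2$. Three facts follow from the definitions.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda_t(J)>0$, then $c_t(J)<2\theta$.
\item If $c_t(J)\le\theta$, then $\sum_{s\le t}\lambda_s(J)=1$ and $\lambda_s(J)=0$ for all $s>t$.
\item Changing one action changes each $b_t$ by at most $2/(\theta P)$. It therefore changes the vector $(\lambda_t)_t$ by at most $4m/(\theta P)\le\theta$ in $\ell_1$ norm.
\end{enumerate}

\paragraph{A profitable deviation.} Let $J^*_p$ be the sign of $\sum_t\eta_{t,p}$, with ties broken to $1$. By symmetry and Khintchine's inequality,
\[
\E\,c_t(J^*)=\frac1m\,\E\Big|\sum_s\eta_{s,1}\Big|\ge\frac1{2\sqrt m}=8\theta .
\]
By Hoeffding's inequality, $c_t(J^*)\ge7\theta$ for all $t$, except with probability $me^{-P\theta^2/2}$. On this event, (i)--(iii) show that every $J$ with $c_m(J)\le\theta$ satisfies
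\[
F(J):=\frac1P\sum_p\big[V_p(J_p^*,J_{-p})-V_p(J)\big]\ge\sum_t\lambda_t(J)\big(c_t(J^*)-c_t(J)\big)-\theta\ge4\theta .
\]
In all cases $F\ge-2$, and every distribution $\xi$ has $\Delta(\xi)\ge\frac12\sum_J\xi(J)F(J)$.

\paragraph{One vector per batch.} Consider the experiment in which batch $t$ is answered using only the first $t$ terms of $V_p$. There, the profiles of batch $t$ are independent of $\eta_t$, and a final draw $J\sim\hat\xi$ is independent of $\eta_m$. Except with probability $(T+1)e^{-P\theta^2/2}$, every profile of every batch $t$ has $c_t\le\theta$, and $c_m(J)\le\theta$. By (ii), this experiment then coincides with the real one. So in the real experiment,
\[
\Pr\big(F(J)<4\theta\big)\le(T+1+m)\,e^{-P/(512m)}\le\theta/4 ,
\]
by the assumptions on $P$ and $T$.

By Markov's inequality, with probability at least $3/4$, the output puts mass at most $\theta$ on the set $\{F<4\theta\}$. In that case
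\[
\Delta(\hat\xi)\ge\tfrac12\big(4\theta(1-\theta)-2\theta\big)\ge\theta/2=\varepsilon .
\]
The same computation shows that $\Delta(\E\hat\xi)$ is at least $\varepsilon$ on average over games. Each of the two statements therefore holds for some fixed game.
\bbox

\end{document}
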